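# Sorting Gives the Sharp Sample Complexity of Spherical Sliced Fused Gromov Wasserstein

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical sliced fused Gromov Wasserstein (SSFG) is a discrepancy introduced by Nguyen, Nguyen, Ho, Pham and Bui to regularize autoencoders. Their main statistical theorem bounds the expected SSFG between a compactly supported measure and its empirical measure by $c/n$, with $c$ independent of the dimension and of the concentration parameter. That rate is false as stated, as a two-point measure shows. We prove the theorem with the optimal rate $c/\sqrt n$, under the same hypotheses and with the same uniformity of the constant. In this generality, the known routes to the bound use Talagrand's majorizing measure theorem. Our proof sorts the projected sample, makes one Gaussian comparison, and sums by parts. It uses no covering numbers or chaining, and its constant is explicit.

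## 1 Introduction

Sliced discrepancies compare probability measures through their one-dimensional projections. The relational regularized autoencoder [10] uses one of them, sliced fused Gromov Wasserstein (SFG), which averages over uniformly distributed directions. Nguyen et al. [1] replaced the uniform distribution by the most discriminating von Mises-Fisher (vMF) distribution of a given concentration $\kappa$, and called the result SSFG. Since SSFG is computed from samples, its use rests on a bound for the sampling error. Theorem 3 of [1] states the bound $c/n$, where $c$ depends only on the exponent $r$ of the ground cost and on the diameter of the support.

Two steps in the proof of that theorem fail. The first applies a $1/n$ rate for the squared 2-Wasserstein distance on the line to all compactly supported measures, although this rate needs further assumptions [3]. The second bounds SSFG by SFG, although the inequality goes the other way. The first problem forces a change of rate. The second conceals the real difficulty, which is that the slicing distribution is chosen after the sample is seen. A bound that is uniform in $\kappa$ has to control the worst direction, and for $r=1$ it contains a dimension-free bound for the max-sliced 1-Wasserstein distance.

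Boedihardjo [2] proved such a bound, also for unbounded supports. By duality and Gaussian symmetrization, he reduces it to a Gaussian process indexed by a Lipschitz function and a direction. He controls this process with covering numbers of Lipschitz functions, Dudley's integral, a product inequality for the $\gamma_2$ functional, and the majorizing measure theorem. One could instead use the composition inequality of Chu and Raginsky [4, Proposition 2], which removes a logarithmic factor from [5]. Its proof uses both the majorizing measure theorem and the Bednorz–Latała theorem. Maurer's earlier chain rule [6] also rests on majorizing measures.

For the quadratic cost, Nguyen [7, Lemma 3] has a more elementary argument, which represents convex potentials as mixtures of hinge functions. This suffices when $r\ge2$. For $r=1$ the potentials are arbitrary Lipschitz functions, and passing through $W_1\le W_2$ gives only $n^{-1/4}$.

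**Our contributions.**

**1.** We give a short proof of the dimension-free bound $c/\sqrt n$ for all $r$ and $\kappa$ at once. We keep the standard reduction by duality and symmetrization used in [2], and replace everything after it. The new step is Lemma 1: the projected sample may be sorted at the price of a linear Gaussian process. After sorting, the supremum over all Lipschitz functions and all directions is bounded by the maximum of a single random walk.

**2.** We show that the rate $1/n$ fails for every choice of the parameters, and that $1/\sqrt n$ is optimal. Thus we do not prove the printed statement of [1, Theorem 3], but the best possible correction of its rate.

**3.** The same bound covers the mixture and power spherical variants of SSFG. For completeness, we also give brief proofs of the other two theorems about SSFG in [1].

**Organization.** Section 2 recalls the definitions and four textbook facts. Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A, where Sections A.1 and A.2 contain the whole proof of the main theorem.

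**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\mathcal U$ is the uniform probability measure on $\mathbb S^{d-1}$. The image of $\mu$ under $x\mapsto\theta^\top x$ is $\theta\sharp\mu$. We write $\mathcal L$ for the set of 1-Lipschitz functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$. For $t\in\mathbb R^n$, we put $f(t)=(f(t_1),\dots,f(t_n))$, and $t^\uparrow=(t_{(1)},\dots,t_{(n)})$ is the nondecreasing rearrangement of $t$. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension, independent of the data.

## 2 Background

### 2.1 Spherical sliced fused Gromov Wasserstein

Following [1], a *pseudo-metric with constant $C$* is a nonnegative symmetric function $d_1$ satisfying $d_1(x,z)\le C[d_1(x,y)+d_1(y,z)]$.

**Definition 1.** Let $\beta\in[0,1]$ and let $d_1$ be a pseudo-metric on $\mathbb R$. The **fused Gromov Wasserstein** discrepancy between probability measures $\alpha,\alpha'$ on $\mathbb R$ is

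$$
D_{fgw}(\alpha,\alpha')=\inf\ \mathbb E\Big[(1-\beta)\,d_1(U,V)+\beta\big(d_1(U,U')-d_1(V,V')\big)^2\Big].
$$

The infimum is over couplings $(U,V)$ of $\alpha$ and $\alpha'$, and $(U',V')$ is an independent copy of $(U,V)$.

The distribution $\mathrm{vMF}(\epsilon,\kappa)$ has density $c_\kappa\exp(\kappa\epsilon^\top\theta)$ with respect to $\mathcal U$, where $c_\kappa$ is the normalizing constant. It converges weakly to $\delta_\epsilon$ as $\kappa\to\infty$.

**Definition 2.** For probability measures $\mu,\nu$ on $\mathbb R^d$, put $H(\theta)=D_{fgw}(\theta\sharp\mu,\theta\sharp\nu)$. Then

$$
\mathrm{SSFG}(\mu,\nu;\beta,\kappa)=\sup_{\epsilon\in\mathbb S^{d-1}}\mathbb E_{\theta\sim\mathrm{vMF}(\epsilon,\kappa)}H(\theta),
$$

$$
\mathrm{SFG}(\mu,\nu;\beta)=\mathbb E_{\theta\sim\mathcal U}H(\theta),\qquad
\text{max-SFG}(\mu,\nu;\beta)=\sup_{\theta\in\mathbb S^{d-1}}H(\theta).
$$

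The definition presupposes that $H$ is measurable, which is automatic for continuous $d_1$ (see Section A.4). An average is at most a supremum, so $\mathrm{SSFG}\le\text{max-SFG}$.

### 2.2 Four standard facts

**Kantorovich–Rubinstein duality** [11, Theorem 1.14]. For compactly supported probability measures on $\mathbb R$,

$$
W_1(\alpha,\alpha'):=\inf_{(U,V)}\mathbb E|U-V|=\sup_{f\in\mathcal L}\int f\,d(\alpha-\alpha').
$$

**Gaussian symmetrization.** Let $\mu_n$ be the empirical measure of i.i.d. samples $X_1,\dots,X_n$ from $\mu$. For a countable, uniformly bounded class $\Phi$ of measurable functions,

$$
\mathbb E\sup_{\phi\in\Phi}\int\phi\,d(\mu_n-\mu)\le\frac{\sqrt{2\pi}}{n}\,\mathbb E\sup_{\phi\in\Phi}\sum_{i=1}^n g_i\phi(X_i).
$$

This is the usual symmetrization with random signs, which has the factor $2/n$, followed by Jensen's inequality and $\mathbb E|g_i|=\sqrt{2/\pi}$. All our suprema over $(f,\theta)$ can be restricted to a countable dense set.

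**Sudakov–Fernique inequality** [12, Theorem 7.2.11]. Let $(a_u)$ and $(b_u)$ be bounded families in two Euclidean spaces, with $\|a_u-a_v\|\le\|b_u-b_v\|$ for all $u,v$. Then

$$
\mathbb E\sup_u\langle g,a_u\rangle\le\mathbb E\sup_u\langle g,b_u\rangle.
$$

**Doob's inequality.** The random walk $S_k=g_1+\dots+g_k$ satisfies $\mathbb E\max_{k\le n}S_k^2\le4n$. In particular, $\mathbb E\max_{k\le n}|S_k|\le2\sqrt n$.

## 3 Sample complexity of spherical sliced fused Gromov Wasserstein

### 3.1 The sharp dimension-free rate

We begin with the corrected form of [1, Theorem 3].

**Theorem 1.** *Let $\mu$ be a probability measure supported on a compact set $\Theta\subset\mathbb R^d$ of diameter $R$, and let $\mu_n$ be the empirical measure of $n$ i.i.d. samples from $\mu$. Let $d_1(x,y)=|x-y|^r$ with $r\ge1$. For all $\beta\in[0,1]$ and $\kappa>0$,*

$$
\mathbb E\big[\mathrm{SSFG}(\mu_n,\mu;\beta,\kappa)\big]\le\mathbb E\big[\text{max-SFG}(\mu_n,\mu;\beta)\big]\le\frac{18\big[(1-\beta)R^r+2r\beta R^{2r}\big]}{\sqrt n}.
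$$

*In particular, the bound $c/\sqrt n$ holds with $c=18\max\{R^r,2rR^{2r}\}$, which depends only on $r$ and $R$.*

Theorem 1 is proved in Section A.2, using the following lemma.

**Lemma 1 (Sorting).** *For every nonempty bounded set $T\subset\mathbb R^n$,*

$$
\mathbb E\sup_{f\in\mathcal L,\,t\in T}\langle g,f(t)\rangle\le\sqrt2\;\mathbb E\sup_{f\in\mathcal L,\,t\in T}\langle g,f(t^\uparrow)\rangle+2\sqrt2\;\mathbb E\sup_{t\in T}\langle g,t\rangle.
$$

The lemma is proved in Section A.1. To see its purpose, let $t$ be the sample projected on one direction. Summation by parts bounds $\sup_f\langle g,f(t)\rangle$ in terms of the partial sums of the $g_i$, taken in the order of the $t_i$. Different directions give different orders, and in high dimension all $n!$ orders can occur. Lemma 1 lets every direction use the same order.

Sorted projections are familiar in this subject through the quantile formula for Wasserstein distances; see in particular Bartl and Mendelson [8]. Here they serve to build the comparison process.

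The next result shows that the rate cannot be improved. It adapts the classical two-point example for Wasserstein distances [2, 3] to the fused cost.

**Theorem 2.** *Let $d_1(x,y)=|x-y|^r$ with $r\ge1$, and let $\mu=\frac12(\delta_0+\delta_v)$ with $\|v\|=R>0$. For all $\beta\in[0,1]$, $\kappa>0$ and $n\ge1$,*

$$
\mathbb E\big[\mathrm{SSFG}(\mu_n,\mu;\beta,\kappa)\big]\ge\frac{a_\kappa}{\sqrt{12n}},
$$

*where*

$$
a_\kappa=\mathbb E_{\theta\sim\mathrm{vMF}(v/R,\kappa)}\big[(1-\beta)|\theta^\top v|^r+\beta|\theta^\top v|^{2r}\big]>0.
$$

The proof is in Section A.3. Theorem 2 rules out a bound $c/n$ even if $c$ may depend on $d$, $\beta$, $\kappa$ and $\mu$. Moreover, $a_\kappa\to(1-\beta)R^r+\beta R^{2r}$ as $\kappa\to\infty$. Among bounds uniform in $\kappa$, Theorem 1 is therefore optimal in $n$, $R$ and $\beta$, up to a factor depending only on $r$.

**A valid bound of order $1/n$.** The inequality printed in [1] becomes true when the discrepancy is squared. With the constant $c$ of Theorem 1,

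$$
\mathbb E\big[\mathrm{SSFG}(\mu_n,\mu;\beta,\kappa)^2\big]\le\frac{c^2}{n}. \tag{1}
$$

We verify this at the end of Section A.2.

### 3.2 Variants and other properties of SSFG

**Mixture and power spherical variants.** The discrepancies MSSFG and PSSFG of [1] replace the vMF family by other families of probability measures on the sphere. Both are at most max-SFG, so Theorem 1 applies to them unchanged. The proof of Theorem 2 gives a lower bound in each direction, so it also applies, with $a_\kappa$ replaced by the corresponding average. Hence $1/\sqrt n$ is also the correct rate in Theorems 6 and 9 of [1].

**Pseudo-metric and interpolation properties.** The following statement covers Theorems 1 and 2 of [1]. It is not used in the proofs of the results above.

**Theorem 3.** *Let $d_1$ be a pseudo-metric with constant $C$, and let $\beta\in[0,1]$ and $\kappa>0$.*

*(a) SSFG is a pseudo-metric with constant $\max\{C,2\}$.*

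*(b) For every pair of measures,*

$$
e^{-\kappa}c_\kappa\,\mathrm{SFG}\le\mathrm{SFG}\le\mathrm{SSFG}\le\min\{e^\kappa c_\kappa\,\mathrm{SFG},\ \text{max-SFG}\},
$$

*and $\mathrm{SSFG}\to\mathrm{SFG}$ as $\kappa\to0$.*

*(c) If $d_1$ is continuous, then $\mathrm{SSFG}\to\text{max-SFG}$ as $\kappa\to\infty$.*

The proof, in Section A.4, condenses the gluing and density arguments of [1, 9], and we claim no new idea for it. The statement differs from [1] in two details. First, the constant in (b) must be normalized against $\mathcal U$ rather than surface measure. Second, (c) needs some regularity of $d_1$. For example, take $d\ge2$, $\beta=0$ and the metric $d_1(x,y)=\mathbf 1_{x\ne y}+\mathbf 1_{|x-y|=1}$. Two Dirac measures at distance one then have $\mathrm{SSFG}=1$ for every $\kappa$, while $\text{max-SFG}=2$.

## 4 Conclusion

SSFG and its variants have a sampling error bounded independently of the dimension and of the concentration parameter. The worst-case rate is $1/\sqrt n$. Once the projected sample is sorted, the proof needs only the expected norm of a Gaussian sum and the expected maximum of a random walk.

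## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $f,h\in\mathcal L$ and $t,s\in T$. The rearrangement inequality $\langle t,s\rangle\le\langle t^\uparrow,s^\uparrow\rangle$ gives $\|t^\uparrow-s^\uparrow\|\le\|t-s\|$. Therefore

$$
\begin{aligned}
\|f(t)-h(s)\|&\le\|f(t)-h(t)\|+\|t-s\|\\
&=\|f(t^\uparrow)-h(t^\uparrow)\|+\|t-s\|\\
&\le\|f(t^\uparrow)-h(s^\uparrow)\|+2\|t-s\|.
\end{aligned}
$$

Both inequalities use that $h$ is 1-Lipschitz, and the equality only permutes coordinates.

Put $b_{f,t}=\sqrt2\,\big(f(t^\uparrow),\,2t\big)\in\mathbb R^{2n}$. Since $(x+y)^2\le2x^2+2y^2$, the last line is at most $\|b_{f,t}-b_{h,s}\|$. The Sudakov–Fernique inequality gives

$$
\mathbb E\sup_{f,t}\langle g,f(t)\rangle\le\mathbb E\sup_{f,t}\langle g,b_{f,t}\rangle.
$$

Taking the supremum separately in the two blocks of $b_{f,t}$ proves the lemma. ∎

### A.2 Proof of Theorem 1

We may assume $R>0$. Translating $\mu$ and the sample together changes none of the discrepancies, so we may also assume $0\in\Theta$. Then $\|X_i\|\le R$. Put

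$$
M=\sup_{\theta\in\mathbb S^{d-1}}W_1(\theta\sharp\mu_n,\theta\sharp\mu).
$$

**Reduction to $M$.** Let $(U,V)$ be a coupling of $\theta\sharp\mu_n$ and $\theta\sharp\mu$, with independent copy $(U',V')$. All four variables lie in one interval of length $R$. On $[0,R]$, the function $x^r$ takes values in $[0,R^r]$ and is $rR^{r-1}$-Lipschitz. Hence $|U-V|^r\le R^{r-1}|U-V|$ and

$$
\big(|U-U'|^r-|V-V'|^r\big)^2\le rR^{2r-1}\big(|U-V|+|U'-V'|\big).
$$

Take expectations, then the infimum over couplings, then the supremum over $\theta$. This gives

$$
\text{max-SFG}(\mu_n,\mu;\beta)\le\big[(1-\beta)R^{r-1}+2r\beta R^{2r-1}\big]M. \tag{2}
$$

**Bound on $\mathbb EM$.** Let $T=\{(\theta^\top X_1,\dots,\theta^\top X_n):\theta\in\mathbb S^{d-1}\}$. By duality and symmetrization,

$$
\mathbb EM\le\frac{\sqrt{2\pi}}{n}\,\mathbb E\sup_{f\in\mathcal L,\,t\in T}\langle g,f(t)\rangle. \tag{3}
$$

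Fix the sample and consider the two terms in Lemma 1. The linear term satisfies

$$
\mathbb E_g\sup_{t\in T}\langle g,t\rangle=\mathbb E_g\Big\|\sum_{i}g_iX_i\Big\|\le\Big(\sum_i\|X_i\|^2\Big)^{1/2}\le R\sqrt n.
$$

For the sorted term, every $t\in T$ has $|t_{(n)}|\le R$ and $t_{(n)}-t_{(1)}\le R$. Summation by parts gives

$$
\langle g,f(t^\uparrow)\rangle=S_nf(t_{(n)})-\sum_{k=1}^{n-1}S_k\big[f(t_{(k+1)})-f(t_{(k)})\big]\le R|S_n|+R\max_{k\le n}|S_k|.
$$

The right side depends on neither $f$ nor $t$. Its expectation is at most $3R\sqrt n$, by $\mathbb E|S_n|\le\sqrt n$ and Doob's inequality. Lemma 1 and (3) now give

$$
\mathbb EM\le\frac{\sqrt{2\pi}}{n}\big(3\sqrt2+2\sqrt2\big)R\sqrt n=\frac{10\sqrt\pi\,R}{\sqrt n}\le\frac{18R}{\sqrt n}.
$$

Together with (2) and $\mathrm{SSFG}\le\text{max-SFG}$, this proves the theorem. ∎

**Proof of (1).** Let $M^{(i)}$ be the value of $M$ when $X_i$ is replaced by an independent copy. Then $|M-M^{(i)}|\le R/n$. The Efron–Stein inequality [13, Theorem 3.1] gives

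$$
\operatorname{Var}M\le\frac12\sum_{i=1}^n\mathbb E\big(M-M^{(i)}\big)^2\le\frac{R^2}{2n}.
$$

Thus $\mathbb EM^2\le(100\pi+\frac12)R^2/n\le18^2R^2/n$, and (1) follows from (2). ∎

### A.3 Proof of Theorem 2

Put $Z=\mu_n(\{v\})-\frac12$. Fix $\theta$ with $\ell=\theta^\top v\ne0$, and let $(U,V)$ be any coupling of $\theta\sharp\mu_n$ and $\theta\sharp\mu$. The marginal constraints give

$$
\mathbb P(U=\ell,V=0)-\mathbb P(U=0,V=\ell)=Z=\mathbb P(U=V=\ell)-\mathbb P(U=V=0).
$$

So $q=\mathbb P(U\ne V)$ satisfies both $q\ge|Z|$ and $1-q\ge|Z|$.

All the variables take values in $\{0,\ell\}$. Hence $|U-U'|\ne|V-V'|$ if and only if exactly one of the events $U\ne V$ and $U'\ne V'$ occurs. The cost of the coupling is therefore

$$
(1-\beta)|\ell|^r q+\beta|\ell|^{2r}\cdot2q(1-q).
$$

Since $2q(1-q)\ge\min\{q,1-q\}\ge|Z|$, we obtain

$$
D_{fgw}(\theta\sharp\mu_n,\theta\sharp\mu)\ge\big[(1-\beta)|\theta^\top v|^r+\beta|\theta^\top v|^{2r}\big]\,|Z|.
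$$

This also holds when $\theta^\top v=0$. Averaging over $\mathrm{vMF}(v/R,\kappa)$ gives $\mathrm{SSFG}(\mu_n,\mu;\beta,\kappa)\ge a_\kappa|Z|$. We have $a_\kappa>0$ because $\theta^\top v\ne0$ almost surely.

Finally, $2nZ$ is a sum of $n$ independent random signs, so $\mathbb EZ^2=1/(4n)$ and $\mathbb EZ^4\le3/(16n^2)$. By Hölder's inequality,

$$
\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac1{\sqrt{12n}}.
$$

This proves the theorem. ∎

### A.4 Proof of Theorem 3

(a) The cost

$$
\rho\big((u,u'),(v,v')\big)=(1-\beta)d_1(u,v)+\beta\big(d_1(u,u')-d_1(v,v')\big)^2
$$

is a pseudo-metric on $\mathbb R^2$ with constant $\max\{C,2\}$, because $(x+y)^2\le2x^2+2y^2$. Nonnegativity and symmetry pass directly to $D_{fgw}$ and SSFG.

Given couplings $(U,V)$ and $(V,W)$ with a common middle marginal, glue them into a triple $(U,V,W)$ [11, Lemma 7.6] and take an independent copy $(U',V',W')$. Apply the weak triangle inequality for $\rho$ to the points $(U,U')$, $(V,V')$ and $(W,W')$. Taking expectations and then infima over the two couplings gives the same inequality for $D_{fgw}$. Averaging over $\theta$ and taking the supremum over $\epsilon$ preserve it.

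(b) The density $c_\kappa\exp(\kappa\epsilon^\top\theta)$ is symmetric in $\epsilon$ and $\theta$, so its average over $\epsilon\sim\mathcal U$ is $1$. Tonelli's theorem then gives $\mathrm{SFG}\le\mathrm{SSFG}$. The density lies between $e^{-\kappa}c_\kappa$ and $e^\kappa c_\kappa$. Hence $e^{-\kappa}c_\kappa\le1$ and

$$
\mathrm{SSFG}\le e^\kappa c_\kappa\,\mathrm{SFG}\le e^{2\kappa}\,\mathrm{SFG}.
$$

Together with $\mathrm{SSFG}\le\text{max-SFG}$, this proves the inequalities and the limit as $\kappa\to0$.

(c) We first show that $H$ is lower semicontinuous. Let $\theta_j\to\theta$, and choose couplings $\pi_j$ of $\theta_j\sharp\mu$ and $\theta_j\sharp\nu$ with cost at most $H(\theta_j)+1/j$. Their marginals converge weakly, so the sequence is tight. Pass to a subsequence along which $H(\theta_j)$ tends to its lower limit and $\pi_j$ converges weakly. The limit $\pi$ couples $\theta\sharp\mu$ and $\theta\sharp\nu$, and $\pi_j\otimes\pi_j\to\pi\otimes\pi$ weakly. Since $\rho$ is continuous and nonnegative, the portmanteau theorem gives $H(\theta)\le\liminf_jH(\theta_j)$.

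Now apply the portmanteau theorem to $H$ and the convergence $\mathrm{vMF}(\epsilon,\kappa)\to\delta_\epsilon$. It gives $\liminf_{\kappa\to\infty}\mathrm{SSFG}\ge H(\epsilon)$ for every $\epsilon$. Taking the supremum over $\epsilon$ and using $\mathrm{SSFG}\le\text{max-SFG}$ completes the proof. ∎
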